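# A Relaxed Projective Method for Split Feasibility Problems: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract** Saelii, Kesornprom and Cholamjiak (2020) stated a convergence theorem for a self-adaptive method for consistent split feasibility problems in Euclidean spaces. We show by a one-dimensional example that the theorem is false as stated. We then reduce the method to a single subgradient step followed by a projection, and prove a corrected theorem from one inequality. The published method converges to a solution if $\limsup\rho_k(1+t_k)<2$ is added to its hypotheses. For constant parameters at which its formulas are defined, this restriction is necessary for convergence on all consistent problems. If one numerator in the method is changed, the same proof gives convergence under the original hypotheses alone.

**MSC:** 47H09; 65K10; 90C25

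**Keywords:** split feasibility problem; subgradient projection; self-adaptive stepsize; counterexample

## 1. Introduction

Let $A$ be a real $M\times N$ matrix, and let $C\subset\mathbb R^N$ and $Q\subset\mathbb R^M$ be nonempty, closed and convex. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Gamma=\{x\in C: Ax\in Q\}.$$

Byrne's CQ algorithm [2] solves it using the projections onto $C$ and $Q$. In 2004, Yang [3] treated level sets $C=\{c\le0\}$ and $Q=\{q\le0\}$ of convex functions. At the iterate $x_k$, he projected onto the larger and simpler sets
$$C_k=\{x: c(x_k)+\langle\xi_k,x-x_k\rangle\le0\},\qquad Q_k=\{y: q(Ax_k)+\langle\eta_k,y-Ax_k\rangle\le0\},\tag{1.1}$$
where $\xi_k\in\partial c(x_k)$ and $\eta_k\in\partial q(Ax_k)$. Write
$$f_k(x)=\tfrac12\|(I-P_{Q_k})Ax\|^2,\qquad F_k(x)=A^T(I-P_{Q_k})Ax.$$

In 2012, López et al. [4] gave a stepsize that does not require $\|A\|$.

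**Algorithm 1.1.** Given $x_k$ and $\rho_k\in(0,4)$, compute
$$y_k=x_k-\rho_kf_k(x_k)\frac{F_k(x_k)}{\|F_k(x_k)\|^2}\tag{1.2}$$
and put $x_{k+1}=P_{C_k}y_k$.

In 2020, Saelii, Kesornprom and Cholamjiak [5, Algorithm 3.1] inserted a second step before the projection.

**Algorithm 1.2.** **Step 0.** Take $x_0\in C$ and sequences $\rho_k\in(0,4)$, $t_k\in(0,2)$.

**Step 1.** Compute $y_k$ by (1.2).

**Step 2.** With $\nu_k=\langle F_k(x_k)-F_k(y_k),\,y_k-x_k\rangle$, put
$$x_{k+1}=P_{C_k}\Big[y_k-t_k\nu_k\frac{F_k(y_k)}{\|F_k(y_k)\|^2}\Big].\tag{1.3}$$
Increase $k$ and return to Step 1.

Their main theorem is the following assertion.

**Claim 1.3** ([5, Theorem 3.2])**.** *If $\Gamma\ne\emptyset$ and*
$$\liminf_{k\to\infty}\rho_k(4-\rho_k)>0,\qquad\liminf_{k\to\infty}t_k(2-t_k)>0,\tag{1.4}$$
*then the iterates of Algorithm 1.2 converge to a point of $\Gamma$.*

**This claim is false, so it cannot be proved at its stated strength.** For $\rho_k=t_k=1$, the second step exactly undoes the first, and the iterates can stay forever at a point outside $\Gamma$ (Example 4.1). Reversing the sign of $\nu_k$ does not save the claim (Example 4.3).

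In this paper, one short argument gives two replacements, both assuming $\Gamma\neq\emptyset$ and (1.4).

- Algorithm 1.2, unchanged, converges to a solution if also $\limsup\rho_k(1+t_k)<2$ (Corollary 3.4). For constant parameters at which its formulas are defined, this range cannot be enlarged (Example 4.2).
- With $\nu_k$ replaced by $2f_k(y_k)$, it converges to a solution with no further restriction (Corollary 3.5).

The simplification is that $Q_k$ is a half-space, so both steps lie on one line and can be added exactly. The argument in [5] estimates the steps separately. It uses firm nonexpansiveness of $I-P_{Q_k}$, monotonicity of $F_k$ and a bound on $F_k(x_k)$. None of these is needed here.

Several ingredients are known. The direction we use is Polyak's subgradient step [6], and Wang [7] has applied Polyak's method to the SFP. The closest antecedent of our reduction is due to Cegielski, Gibali, Reich and Zalas [8, Lemma 2.14 and Remark 2.15]. They identified the single step (1.2), for $\rho_k=2$, with the subgradient projection for $q\circ A$. Convergence of the one-step method is proved in [4], and through the regularity of Landweber operators in [9, Corollary 6.5]. Our convergence argument is the classical one by Fejér monotonicity (see [6, 10]), written out in full. What we add is the exact formula for the combined step, the resulting parameter range, and the counterexamples.

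## 2. Preliminaries

We need only three elementary facts. Put $r_+=\max\{r,0\}$ and $r_-=\max\{-r,0\}$, and let $P_D$ be the nearest point map of a nonempty closed convex set $D$. First, for a half-space $H=\{y:b+\langle\eta,y\rangle\le0\}$ with $\eta\ne0$,
$$(I-P_H)y=(b+\langle\eta,y\rangle)_+\,\frac{\eta}{\|\eta\|^2}.\tag{2.1}$$

**Lemma 2.1.** *For every $u$ and every $z\in D$,*
$$\|P_Du-z\|^2\le\|u-z\|^2-\|P_Du-u\|^2.$$

*Proof.* Let $p=P_Du$. On $[0,1]$, the function $\tau\mapsto\|u-p-\tau(z-p)\|^2$ is least at $0$, so $\langle u-p,z-p\rangle\le0$. Now expand $\|(u-p)-(z-p)\|^2$. ∎

A convex function $h:\mathbb R^n\to\mathbb R$ is continuous [11, Corollary 10.1.1]. Its subdifferential $\partial h(x)$ consists of the vectors $\xi$ with $h(y)\ge h(x)+\langle\xi,y-x\rangle$ for all $y$.

**Lemma 2.2.** *The subgradients of $h$ at the points of a bounded set form a bounded set.*

*Proof.* If $0\ne\xi\in\partial h(x)$, then $\|\xi\|\le h(x+\xi/\|\xi\|)-h(x)$. By continuity, $h$ is bounded on bounded sets. ∎

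## 3. The Projection Algorithms and Their Convergence

Throughout this section, $\Gamma\ne\emptyset$ and the setting is that of [5]:

**(H1)** $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c:\mathbb R^N\to\mathbb R$ and $q:\mathbb R^M\to\mathbb R$.

**(H2)** The sets (1.1) are formed from arbitrarily chosen subgradients $\xi_k$ and $\eta_k$.

The subgradient inequality gives $C\subset C_k$ and $Q\subset Q_k$.

Vanishing denominators are not discussed for Algorithm 1.2 in [5]. We read $v/\|v\|^2$ as $0$ when $v=0$. This changes no run in which the published formulas are defined.

Alongside Algorithm 1.2 we treat the following repair. The idea of taking two self-adaptive gradient steps before one projection comes from the gradient-CQ algorithms of Kesornprom, Pholasa and Cholamjiak [12].

**Algorithm 3.1.** Proceed as in Algorithm 1.2, but use $\nu_k=2f_k(y_k)$ in (1.3).

For either algorithm, set
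$$s_k=\frac{\rho_k}2\in(0,2),\qquad a_k=A^T\eta_k,\qquad d_k=q(Ax_k)_+\frac{a_k}{\|a_k\|^2}.$$
If $z\in\Gamma$, then $Az\in Q_k$, that is, $q(Ax_k)\le\langle a_k,x_k-z\rangle$. Hence $a_k\ne0$ whenever $q(Ax_k)>0$, and in all cases
$$\|d_k\|^2\le\langle d_k,x_k-z\rangle,\qquad q(Ax_k)\le\|a_k\|\,\|d_k\|.\tag{3.1}$$

**Lemma 3.2.** *Both algorithms have the form $x_{k+1}=P_{C_k}(x_k-\lambda_kd_k)$. Here $\lambda_k=s_k$ if $s_k\ge1$, while for $s_k<1$,*
$$\lambda_k=\begin{cases}s_k-\dfrac{t_ks_k^2}{1-s_k}=\dfrac{s_k\,[1-(1+t_k)s_k]}{1-s_k}&\text{in Algorithm 1.2},\\[3mm] s_k+t_k(1-s_k)&\text{in Algorithm 3.1}.\end{cases}\tag{3.2}$$
*In particular, $\lambda_k<2$ for all $k$.*

*Proof.* If $q(Ax_k)\le0$, then $Ax_k\in Q_k$. So $y_k=x_k$ and $F_k(y_k)=d_k=0$, and the formula holds.

Otherwise, put $\kappa=\|a_k\|^2/\|\eta_k\|^2>0$. Since $\langle\eta_k,Ad_k\rangle=q(Ax_k)$, formula (2.1) gives, for every real $s$,
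$$(I-P_{Q_k})A(x_k-sd_k)=(1-s)_+\,q(Ax_k)\frac{\eta_k}{\|\eta_k\|^2}.$$
Therefore
$$F_k(x_k-sd_k)=(1-s)_+\,\kappa d_k,\qquad 2f_k(x_k-sd_k)=(1-s)_+^2\,\kappa\|d_k\|^2.$$
Substituting the values at $s=0$ into (1.2) gives $y_k=x_k-s_kd_k$.

If $s_k\ge1$, then $F_k(y_k)=0$ and the second step vanishes. If $s_k<1$, the second step subtracts
$$\frac{t_k\nu_k}{(1-s_k)\kappa\|d_k\|^2}\,d_k.$$
Here $\nu_k=-s_k^2\kappa\|d_k\|^2$ in Algorithm 1.2, and $\nu_k=(1-s_k)^2\kappa\|d_k\|^2$ in Algorithm 3.1. This gives (3.2). ∎

The numbers $\lambda_k$ depend only on $\rho_k$ and $t_k$, so the hypothesis of the next theorem can be checked in advance.

**Theorem 3.3.** *Let $\Gamma\ne\emptyset$, and let $\{x_k\}$ come from Algorithm 1.2 or Algorithm 3.1. If $\lambda_k\ge0$ for all large $k$ and $\sum_k\lambda_k(2-\lambda_k)=\infty$, then $\{x_k\}$ converges to a point of $\Gamma$.*

*Proof.* We do not use $x_0\in C$, so we may discard finitely many terms and assume $0\le\lambda_k<2$ for all $k$. Put $u_k=x_k-\lambda_kd_k$. For $z\in\Gamma\subset C_k$, Lemma 2.1 and (3.1) give
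$$\begin{aligned}\|x_{k+1}-z\|^2&\le\|u_k-z\|^2-\|x_{k+1}-u_k\|^2\\&\le\|x_k-z\|^2-\lambda_k(2-\lambda_k)\|d_k\|^2-\|x_{k+1}-u_k\|^2.\end{aligned}\tag{3.3}$$
Thus $\|x_k-z\|$ is nonincreasing. Hence $\{x_k\}$ is bounded, and by Lemma 2.2 so are $\{\xi_k\}$ and $\{a_k\}$. Summing (3.3) shows that $x_{k+1}-u_k\to0$ and $\liminf\|d_k\|=0$.

Choose a subsequence along which $d_k\to0$ and $x_k$ tends to some $\bar x$. Along it, $x_{k+1}-x_k=(x_{k+1}-u_k)-\lambda_kd_k\to0$. By $x_{k+1}\in C_k$ and (3.1),
$$c(x_k)\le\|\xi_k\|\,\|x_{k+1}-x_k\|,\qquad q(Ax_k)\le\|a_k\|\,\|d_k\|.$$
In the limit, $c(\bar x)\le0$ and $q(A\bar x)\le0$, so $\bar x\in\Gamma$. Taking $z=\bar x$, the sequence $\|x_k-\bar x\|$ is nonincreasing and has a subsequence tending to $0$. Hence $x_k\to\bar x$. ∎

**Corollary 3.4** (the published algorithm)**.** *Let $\Gamma\ne\emptyset$ and $\liminf\rho_k(4-\rho_k)>0$. If $\lambda_k\ge0$ for all large $k$ and $\sum_k\lambda_k=\infty$, then Algorithm 1.2 converges to a point of $\Gamma$. This holds in particular when*
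$$\limsup_{k\to\infty}\rho_k(1+t_k)<2.\tag{3.4}$$

*Proof.* The $s_k$ stay away from $0$ and $2$. Since $2-\lambda_k\ge2-s_k$, Theorem 3.3 applies. Under (3.4), for large $k$ we have $s_k<1$ and $\lambda_k\ge s_k[1-(1+t_k)s_k]$, and the right side has a positive lower limit. ∎

**Corollary 3.5** (the full parameter range)**.** *Let $\Gamma\ne\emptyset$. Under (1.4), or merely under $\sum_k\rho_k(4-\rho_k)=\infty$, Algorithm 3.1 converges to a point of $\Gamma$.*

*Proof.* Here $1-\lambda_k$ equals $1-s_k$ or $(1-s_k)(1-t_k)$. So $|1-\lambda_k|\le|1-s_k|<1$, whence $\lambda_k>0$ and
$$\lambda_k(2-\lambda_k)\ge s_k(2-s_k)=\tfrac14\rho_k(4-\rho_k).$$
Apply Theorem 3.3. ∎

**Remark 3.6.** Theorem 3.3 also holds under the weaker assumptions
$$\sum_k(\lambda_k)_-<\infty,\qquad\sum_k(\lambda_k)_+(2-\lambda_k)=\infty,$$
by the usual quasi-Fejér device. Indeed, (3.1) gives $\|d_k\|\le\|x_k-z\|$, so $\|u_k-z\|\le(1+(\lambda_k)_-)\|x_k-z\|$ when $\lambda_k<0$. With the bounded weights $w_k=\prod_{j\ge k}(1+(\lambda_j)_-)^2\ge1$, inequality (3.3) becomes
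$$w_{k+1}\|x_{k+1}-z\|^2\le w_k\|x_k-z\|^2-(\lambda_k)_+(2-\lambda_k)\|d_k\|^2-\|x_{k+1}-u_k\|^2.$$
Since $\{\lambda_k\}$ is bounded, the rest of the proof applies with $w_k\|x_k-z\|^2$ as the nonincreasing quantity.

## 4. Numerical Examples

The computations in this section are exact. In each example,
$$N=M=1,\qquad A=1,\qquad c(x)=-x-1,\qquad x_0=1.$$
Since $c$ is affine, $C_k=C=[-1,\infty)$ for all $k$.

**Example 4.1** (Claim 1.3 is false)**.** Let $q(y)=y$, so that $Q_k=Q=(-\infty,0]$ and $\Gamma=[-1,0]$. Then $F_k(x)=x_+$ and $f_k(x)=\frac12x_+^2$. Take $\rho_k=t_k=1$, which satisfies (1.4). If $x_k=1$, Algorithm 1.2 gives
$$y_k=\frac12,\qquad\nu_k=\Big(1-\frac12\Big)\Big(\frac12-1\Big)=-\frac14,\qquad x_{k+1}=P_C\Big[\frac12+\frac14\cdot\frac{1/2}{1/4}\Big]=1.$$
No denominator vanishes, and $x_k=1\notin\Gamma$ for every $k$.

The error in [5] lies in the derivation of inequality (3.6) of that paper. A lower bound for $\langle F_k(y_k),y_k-z\rangle$ is multiplied by $-2t_k\alpha_k$, where $\alpha_k=\nu_k/\|F_k(y_k)\|^2$, and the result is used as an upper bound. This needs $\alpha_k\ge0$. However, the proof of Lemma 3.2 shows that $\alpha_k<0$ whenever it is defined. In the present example, with $z=0$, that inequality reads $1\le0$.

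**Example 4.2** (the restriction is sharp)**.** Let $q(y)=y^2$, so that $\Gamma=\{0\}$ and $d_k=x_k/2$. For any admissible parameters in Algorithm 1.2, Lemma 3.2 and $\lambda_j<2$ give
$$x_k=\prod_{j<k}\Big(1-\frac{\lambda_j}2\Big)\ge\prod_{j<k}\Big(1-\frac{(\lambda_j)_+}2\Big)>0.$$
If $\sum_j(\lambda_j)_+<\infty$, the last product has a positive limit, so $x_k\not\to0$.

Combined with Remark 3.6, this gives an exact criterion. *Under (1.4) and $\sum_k(\lambda_k)_-<\infty$, Algorithm 1.2 converges to a solution for every consistent problem and every starting point if and only if $\sum_k\lambda_k=\infty$.*

Table 1 lists all cases with constant parameters. In its last row $F_k(y_k)=0$ for every $k$, so the published Step 2 is never defined. Our convention then turns the method into Algorithm 1.1.

TABLE 1. Algorithm 1.2 with constant $\rho\in(0,4)$ and $t\in(0,2)$, for $\Gamma\neq\emptyset$

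| Range | $\lambda$ | Behavior |
|---|---|---|
| $\rho<2/(1+t)$ | $0<\lambda<1$ | always converges to a solution |
| $\rho=2/(1+t)$ | $\lambda=0$ | $x_k\equiv1\notin\Gamma$ in Example 4.2 |
| $2/(1+t)<\rho<2$ | $\lambda<0$ | $x_k\to\infty$ in Example 4.2 |
| $2\le\rho<4$ | $\lambda=\rho/2$ | undefined as published; converges to a solution under our convention |

The experiments in [5] use $(\rho,t)=(0.14,1)$ and $(0.5,0.5)$. Both pairs lie in the first row, so Corollary 3.4 covers these parameter choices.

**Example 4.3** (two other numerators fail)**.** One might suspect a misprint in $\nu_k$. Two natural candidates are its negative and the numerator $\langle F_k(y_k),x_k-y_k\rangle$ of the double projection method that [5] modifies (see [5, (1.10)]).

Let $q(y)=|y|$, so that $\Gamma=\{0\}$. At $x_0=1$ we have $F_0(x)=x_+$. For $\rho<2$ this gives $y_0=1-\rho/2$ and $x_1=P_C(y_0-t\nu_0/y_0)$.

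TABLE 2. The first iteration in Example 4.3

| Numerator $\nu_k$ | $\rho$ | $t$ | $y_0$ | $\nu_0$ | $y_0-t\nu_0/y_0$ |
|---|---|---|---|---|---|
| $\langle F_k(x_k)-F_k(y_k),x_k-y_k\rangle$ | $4/3$ | $1$ | $1/3$ | $4/9$ | $-1$ |
| $\langle F_k(y_k),x_k-y_k\rangle$ | $8/5$ | $3/2$ | $1/5$ | $4/25$ | $-1$ |

Since $q$ is even and $\pm1\in C$, both variants give $x_k=(-1)^k$, although (1.4) holds.

## 5. Conclusions

Theorem 3.2 of [5] is false as stated, because the second step of its algorithm points against the first. Adding the two steps exactly reduces the analysis to the coefficient (3.2) and the inequality (3.3). For consistent problems, this gives the exact range of constant parameters for the published method. It also gives convergence under all the original parameter choices once the numerator is changed to $2f_k(y_k)$.

For the published method under (1.4), the only parameter sequences not decided here are those for which both $\sum_k(\lambda_k)_+$ and $\sum_k(\lambda_k)_-$ diverge.

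## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numerical Algorithms 8 (1994) 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002) 441–453.

[3] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, Inverse Problems 20 (2004) 1261–1266.

[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Problems 28 (2012) 085004.

[5] T. Saelii, S. Kesornprom, P. Cholamjiak, A novel relaxed projective method for split feasibility problems, Thai Journal of Mathematics 18 (3) (2020) 1359–1373.

[6] B.T. Polyak, Minimization of unsmooth functionals, USSR Computational Mathematics and Mathematical Physics 9 (3) (1969) 14–29.

[7] F. Wang, Polyak's gradient method for split feasibility problem constrained by level sets, Numerical Algorithms 77 (2018) 925–938.

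[8] A. Cegielski, A. Gibali, S. Reich, R. Zalas, Outer approximation methods for solving variational inequalities defined over the solution set of a split convex feasibility problem, arXiv:1908.07398 (2019).

[9] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450 (2018).

[10] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Review 38 (1996) 367–426.

[11] R.T. Rockafellar, Convex Analysis, Princeton University Press, 1970.

[12] S. Kesornprom, N. Pholasa, P. Cholamjiak, On the convergence analysis of the gradient-CQ algorithms for the split feasibility problem, Numerical Algorithms 84 (2020) 997–1017.
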